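# Conjugate Gradient Method for Bilinear Games: A Sharp Threshold Given by Lattice Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear games are the simplest model of the rotation that obstructs the training of generative adversarial networks (GANs). Simultaneous gradient steps with constant momentum never solve them. Naganuma and Iiduka proposed letting each player compute its momentum from one of seven conjugate gradient (CG) formulas. We determine which of these overcome the rotation when the learning rates are small and constant. Five formulas solve no bilinear game. The Polak–Ribière–Polyak (PRP) formula and one hybrid solve a generic game exactly when it has rank one, and we find their rate. For a generic game of rank $r$, we find the sharp factor by which the PRP parameter must be multiplied to obtain convergence. It does not depend on the singular values. It equals $2/R_r$, where $R_r$ is the effective resistance between $0$ and $(2,0,\dots,0)$ in the lattice $\mathbb Z^r$.

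**Table 1.** Behavior for small $h=\sqrt{ab}$, where $a,b$ are the learning rates. The singular values of the excited modes (Section 2.1) are assumed rationally independent.

| Rule | One excited mode | $k\ge2$ excited modes |
|---|---|---|
| FR, HS, DY, HZ, Hyb1 | diverges | not studied |
| PRP, Hyb2 | converges, with exponent $\sim\frac8\pi(h\sigma)^3\log\frac1{h\sigma}$ | diverges |
| PRP multiplied by $\kappa$ | converges iff $\kappa\ge1$ | converges if $\kappa>2/R_k$, diverges if $\kappa<2/R_k$ |

## 1 Introduction

A GAN is trained by seeking an equilibrium between a generator and a discriminator. Gradient steps can circle such an equilibrium and drift away from it. This already happens in bilinear games and in the Dirac-GAN [MGN18].

Methods with prescribed coefficients are well understood on bilinear games. Simultaneous momentum methods fail for every pair of constant momentum coefficients [ZY20, Theorem 3.4], which extends [GHP+19]. Gradient descent-ascent fails for every prescribed schedule of nonnegative learning rates [SA25]. Remedies include optimism [DISZ18], alternation with negative momentum [GHP+19, SWA26], and negative learning rates [SA25].

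Naganuma and Iiduka [NI23] introduced a method that uses none of these. Its updates are simultaneous and its learning rates are positive. Each player computes a momentum coefficient in $[0,1/2]$ by applying a CG formula to its own gradients.

### 1.1 Motivation

The analysis in [NI23] assumes that the iterates are bounded, and it uses only the size of the CG parameters. It therefore gives the same bounds for all the formulas as for constant momentum. This leaves two questions.

- Does any of the formulas solve a bilinear game, which constant momentum cannot do?
- If a formula acts in the right direction but too weakly, by exactly how much must it be amplified?

The usual reduction to independent scalar games [ZY20] cannot answer them, because a CG parameter is a nonlinear function of all the coordinates of a player.

### 1.2 Contributions of this paper

- We find the sharp amplification threshold $\kappa_r=2/R_r$ for the PRP formula (Theorem 3.1). Its first values are $1$, $\pi/(\pi-2)\approx2.752$ and approximately $4.766$. It grows like $2r-1$ (Proposition 3.1).
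- The unamplified formula in rank one lies exactly at the threshold. We show that it converges because of a logarithmic correction, and that five other formulas diverge (Theorem 3.2).
- We deduce that PRP converges locally on the Dirac-GAN (Corollary 3.2).

The closest earlier idea we know is the "win or learn fast" principle. It stabilizes two-action games by state-dependent learning rates [BV02], and the variant in [BP03] speeds a player up while its gradient grows. Our proof of Theorem 3.1 uses classical averaging [SVM07] and the comparison of extreme coordinates familiar from cooperative systems [Smi95].

## 2 Mathematical Preliminaries

### 2.1 Problem formulation

Let $A\neq0$ be a real matrix of rank $r$. The generator and discriminator losses are
$$\mathcal L_G(\theta,w)=\langle\theta,Aw\rangle=-\mathcal L_D(\theta,w).$$
At the iterate $(\theta_n,w_n)$, the players' gradients are $\mathcal G_n=Aw_n$ and $\mathcal D_n=-A^\top\theta_n$.

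**Problem 2.1.** Find an equilibrium, that is, a pair with $Aw=0$ and $A^\top\theta=0$.

Fix a reduced singular value decomposition $A=P\Sigma Q^\top$, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $\sigma_j>0$. For learning rates $a,b>0$, put
$$h=\sqrt{ab},\qquad u_n=\sqrt a\,P^\top\mathcal G_n,\qquad v_n=\sqrt b\,Q^\top\mathcal D_n.$$
The *energy of mode $j$* is $E_{n,j}=u_{n,j}^2+v_{n,j}^2$. We measure progress by
$$E_n=\sum_jE_{n,j}=a\|\mathcal G_n\|^2+b\|\mathcal D_n\|^2.$$
Mode $j$ is *excited* if $E_{0,j}>0$. The game is *generic* if $\sigma_1,\dots,\sigma_r$ are linearly independent over $\mathbb Q$. Almost every matrix of rank $r$ is generic, and almost every initial point excites all $r$ modes.

### 2.2 Conjugate gradient methods

For a player with gradients $g_n$ and search directions $d_n$, let $y_n=g_n-g_{n-1}$. The Fletcher–Reeves, PRP, Hestenes–Stiefel, Dai–Yuan and Hager–Zhang formulas are
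$$\beta_n^{\rm FR}=\frac{\|g_n\|^2}{\|g_{n-1}\|^2},\quad
\beta_n^{\rm PRP}=\frac{\langle g_n,y_n\rangle}{\|g_{n-1}\|^2},\quad
\beta_n^{\rm HS}=\frac{\langle g_n,y_n\rangle}{\langle d_{n-1},y_n\rangle},\quad
\beta_n^{\rm DY}=\frac{\|g_n\|^2}{\langle d_{n-1},y_n\rangle},$$
$$\beta_n^{\rm HZ}=\beta_n^{\rm HS}-\mu\frac{\|y_n\|^2\langle g_n,d_{n-1}\rangle}{\langle d_{n-1},y_n\rangle^2}\qquad(\mu>1/4).$$
The hybrid Hyb1 is $\max\{0,\min\{\beta_n^{\rm HS},\beta_n^{\rm DY}\}\}$, and Hyb2 is $\max\{0,\min\{\beta_n^{\rm FR},\beta_n^{\rm PRP}\}\}$. These are the standard forms, as in [NI23, Section 2.2]. (Appendix C of that paper prints $g_{n-1}$ in place of $g_n$ in the PRP and HS numerators.)

The parameters in [NI23] are required to lie in $[0,1/2]$. We therefore say that a player *uses* a formula if its parameter is the value of that formula truncated by
$$\Pi(t)=\min\{\max\{t,0\},1/2\}.$$
The parameter is zero when $n=0$ or a denominator vanishes.

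### 2.3 Relationship and difference between PRP and the optimistic method

The optimistic method with weight $\kappa$ takes $d_n=-g_n-\kappa y_n$. On a mode with singular value $\sigma$, its dominant characteristic roots are $1\pm ih\sigma-\kappa h^2\sigma^2+O(h^3)$. Its small-step threshold is thus $\kappa=1/2$ in every rank; see [ZY20, Theorem 3.3] for the exact conditions.

If $-d_{n-1}\approx g_{n-1}\approx g_n$, then
$$-g_n+\kappa\beta_n^{\rm PRP}d_{n-1}\approx-g_n-\kappa\frac{g_ng_n^\top}{\|g_n\|^2}\,y_n .$$
So PRP keeps only the component of the optimistic correction along the player's own gradient. Truncation then discards this component whenever the gradient is shrinking. Lemma A.2 makes this picture precise, and the threshold below measures how much of the correction is lost.

## 3 Conjugate Gradient Method for Bilinear Games

**Algorithm 1** ([NI23], with exact gradients). Set $d_{-1}^G=0$ and $d_{-1}^D=0$. For $n\ge0$, compute
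$$d_n^G=-\mathcal G_n+\beta_n^Gd_{n-1}^G,\qquad\theta_{n+1}=\theta_n+a_nd_n^G,$$
$$d_n^D=-\mathcal D_n+\beta_n^Dd_{n-1}^D,\qquad w_{n+1}=w_n+b_nd_n^D.$$

**Assumption 3.1.** The following hold throughout.

- (C1) $a_n=a>0$ and $b_n=b>0$.
- (C2) $\beta_n^G,\beta_n^D\in[0,1/2]$.

A rule *solves* the game if, for all sufficiently small $h$, the iterates converge to an equilibrium from every initial point.

### 3.1 Amplified PRP rule

**Assumption 3.2.** Let $\kappa>0$.

- (P$_\kappa$) Each player takes $\beta_n=\Pi(\kappa\beta_n^{\rm PRP})$ whenever $n\ge1$ and $\|y_n\|<\|g_{n-1}\|$.

PRP satisfies (P$_1$). So does Hyb2, because $\|y_n\|<\|g_{n-1}\|$ implies $\beta_n^{\rm FR}-\beta_n^{\rm PRP}=\langle g_n,g_{n-1}\rangle/\|g_{n-1}\|^2>0$.

Let $\xi_1,\xi_2,\dots$ be independent uniform angles, and define
$$R_k=\mathbb E\left[\frac{1-\cos2\xi_1}{\sum_{l=1}^k(1-\cos\xi_l)}\right],\qquad\kappa_k=\frac2{R_k}.$$
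By [Cse00, (18)], $R_k$ is the effective resistance between $0$ and $(2,0,\dots,0)$ when every edge of $\mathbb Z^k$ is a unit resistor. Table I of that paper gives $R_3\approx0.419683$.

**Proposition 3.1.** The sequence $(\kappa_k)$ is strictly increasing, and
$$\kappa_1=1,\qquad\kappa_2=\frac{\pi}{\pi-2},\qquad\kappa_k<2k,\qquad\kappa_k=2k-1+o(1).$$

**Theorem 3.1.** Suppose that (P$_\kappa$) holds. Suppose that exactly $k\ge1$ modes are excited and that their singular values are linearly independent over $\mathbb Q$. Let $\sigma_{\min}$ be the smallest of them.

(i) [Convergence] Let $\kappa>\kappa_k$ and $0<\lambda<\sigma_{\min}^2(\kappa/\kappa_k-1)$. There is $h_0=h_0(A,\kappa,\lambda)>0$ such that, for $h\le h_0$, the iterates converge to an equilibrium and
$$E_n\le4k\,e^{-\lambda h^2n}E_0\qquad(n\ge0).$$

(ii) [Divergence] Let $\kappa<\kappa_k$. There are $c,c',h_0>0$ such that, for $h\le h_0$,
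$$E_n\ge c'e^{ch^2n}E_0\qquad(n\ge0).$$
These constants depend only on $A$, $\kappa$ and an upper bound on the ratios of the nonzero initial mode energies.

In particular, $\kappa=2r$ solves every generic game of rank $r$, whatever its condition number.

### 3.2 Unamplified rules

**Theorem 3.2.** Suppose that exactly one mode is excited, with singular value $\sigma$. Let $t=h\sigma$ be smaller than a suitable absolute constant.

(i) [Convergence rate] Under (P$_1$), and in particular for PRP and Hyb2, the iterates converge to an equilibrium and
$$\log\frac{E_n}{E_0}=-\frac8\pi\,n\,t^3\Big(\log\frac1t+O(1)\Big)+O(t).$$

(ii) [Divergence] If both players use the same formula among FR, HS, DY, HZ and Hyb1, then
$$\log\frac{E_n}{E_0}\ge\frac{nt^2}{32}-O(1).$$

The implied constants are absolute.

Every game has initial points that excite exactly one mode, and $\kappa_k>1$ for $k\ge2$. The two theorems therefore answer the first question of Section 1.1.

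**Corollary 3.1.** FR, HS, DY, HZ and Hyb1 solve no bilinear game with $A\ne0$. PRP and Hyb2 solve a generic bilinear game if and only if it has rank one.

The convergence results extend locally to nonlinear losses.

**Corollary 3.2.** Let $\mathcal L_G=-\mathcal L_D$ be $C^2$. Consider a stationary point at which both diagonal Hessian blocks vanish and the mixed block $A$ is an invertible, generic $r\times r$ matrix. Suppose that (P$_\kappa$) holds with $\kappa>\kappa_r$ or with $\kappa=r=1$. For all $a,b$ with $h$ sufficiently small, Algorithm 1 converges linearly to this point from a neighborhood of it.

The Dirac-GAN has $\mathcal L_G(\theta,w)=f(\theta w)+f(0)$, with scalar $\theta,w$ and $f'(0)\ne0$. Simultaneous gradient descent is unstable at its equilibrium for every learning rate [MGN18]. For $f\in C^2$, Corollary 3.2 shows that unamplified PRP is locally convergent there.

## 4 Conclusion

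The seven CG formulas of [NI23] behave very differently in games. Only PRP and Hyb2 can solve a bilinear game, and for generic games they do so only in rank one. In rank $r$, the threshold amplification of PRP is exactly $2/R_r$.

Our results concern exact gradients and simultaneous updates, and the bound $h_0$ in Theorem 3.1 is not explicit. We have not treated rationally dependent singular values or the boundary case $\kappa=\kappa_k$ with $k\ge2$.

## Appendix A. Lemmas

Put
$$U_n=-\sqrt a\,P^\top d_n^G,\quad V_n=-\sqrt b\,Q^\top d_n^D,\quad z_n=u_n+iv_n,\quad Z_n=U_n+iV_n.$$
Then $Z_0=z_0$, and Algorithm 1 becomes
$$U_n=u_n+\beta_n^GU_{n-1},\qquad V_n=v_n+\beta_n^DV_{n-1},\qquad z_{n+1}=z_n+ih\Sigma Z_n+e_n,\tag{1}$$
with $e_n=0$. Unexcited modes stay zero, so we delete them and work in $\mathbb C^k$. For use in Corollary 3.2, we allow from now on any errors with $\|e_n\|\le h^4\|Z_n\|$.

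The two players' gradients and directions lie in the ranges of $P$ and $Q$, respectively. The CG formulas are unchanged by isometries and by multiplying $(g,d)$ by a nonzero real number. They can therefore be evaluated on $(g,d)=(u,-U)$ and $(v,-V)$. This has two consequences:

- We may normalize $\|z_n\|=1$ at any one time $n$.
- Multiplication of $(z,Z)$ by $i$ is a symmetry that exchanges the players.

Below, $h$ is small and the implied constants depend only on $\Sigma$ and $\kappa$.

**Lemma A.1.** Let $C=3(\|\Sigma\|+1)$ and $Ch\le1/4$. Then
$$\|Z_n\|\le3\|z_n\|,\qquad\|z_{n+1}-z_n\|\le Ch\|z_n\|.$$
Moreover, $\|U_n-\alpha_nu_n\|\le4Ch\|z_n\|$ for some $\alpha_n\in[1,2]$. The same holds for $(V_n,v_n)$, with its own coefficient.

*Proof.* The second bound follows from the first and (1). We prove the others by induction, starting with $\alpha_0=1$. The bounds at time $n-1$ give $\|z_{n-1}\|\le\frac43\|z_n\|$. Hence
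$$\|Z_n\|\le\|z_n\|+\tfrac12\|Z_{n-1}\|\le3\|z_n\|.$$
With $\alpha_n=1+\beta_n^G\alpha_{n-1}\in[1,2]$, we have
$$U_n-\alpha_nu_n=\beta_n^G(U_{n-1}-\alpha_{n-1}u_{n-1})+\beta_n^G\alpha_{n-1}(u_{n-1}-u_n).$$
Its norm is at most $3Ch\|z_{n-1}\|\le4Ch\|z_n\|$. ∎

When $\|z_n\|=1$, expanding (1) now gives
$$E_{n+1,j}-E_{n,j}=2h\sigma_j(v_{n,j}U_{n,j}-u_{n,j}V_{n,j})+h^2\sigma_j^2|Z_{n,j}|^2+O(h^4).\tag{2}$$

**Lemma A.2.** Assume (P$_\kappa$) and $\|z_n\|=1$. Put $p_n=(U_n-u_n)/h$ and $q_n=(V_n-v_n)/h$. Then
$$p_n,q_n=O(1),\qquad z_{n+1}=e^{ih\Sigma}z_n+O(h^2).\tag{3}$$
Let $n\ge1$, $s=\langle u_n,\Sigma v_n\rangle$ and $s_\pm=\max\{\pm s,0\}$. Whenever the denominators are nonzero,
$$p_n=\frac{\kappa s_-u_n}{\|u_n\|^2}+O\Big(\frac h{\|u_n\|}\Big),\qquad q_n=\frac{\kappa s_+v_n}{\|v_n\|^2}+O\Big(\frac h{\|v_n\|}\Big).\tag{4}$$

*Proof.* By symmetry it suffices to treat $p_n$. We have $p_0=0$. For $n\ge1$, Lemma A.1 gives
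$$u_n-u_{n-1}=O(h),\qquad\|U_{n-1}\|\le2\|u_n\|+O(h).$$
Fix a large constant $K$. If $\|u_n\|\le Kh$, then $hp_n=\beta_n^GU_{n-1}=O(h)$. Otherwise (P$_\kappa$) applies, and $\kappa\beta_n^{\rm PRP}=O(h/\|u_n\|)$ has modulus below $1/2$. Again $hp_n=O(h)$. This proves (3) at all times.

Since $s=O(\|u_n\|)$, estimate (4) is trivial when $\|u_n\|\le Kh$. Otherwise, (3) gives $u_n-u_{n-1}=-h\Sigma v_n+O(h^2)$ and $U_{n-1}=u_n+O(h)$. Therefore
$$\beta_n^{\rm PRP}=-\frac{hs}{\|u_n\|^2}+O\Big(\frac{h^2}{\|u_n\|^2}\Big).$$
Take the positive part and multiply by $\kappa U_{n-1}/h$. ∎

For $z=u+iv$ with $u,v\ne0$, and with $s=\langle u,\Sigma v\rangle$, define
$$F_j(z)=\sigma_j^2|z_j|^2+2\kappa\sigma_ju_jv_j\Big(\frac{s_-}{\|u\|^2}-\frac{s_+}{\|v\|^2}\Big).$$
Since $|s|\le\|\Sigma\|\|u\|\|v\|$, we have $F_j(z)=O(\|z\|^2)$. For $x\in\mathbb R_+^k\setminus\{0\}$, define
$$\psi_j(x)=\mathbb E\left[\frac{x_j\sin^2\xi_j}{\sum_lx_l(1-\cos\xi_l)}\right].\tag{5}$$
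Then $0\le\psi_j\le\mathbb E[1+\cos\xi_j]=1$ and $\psi_j(1,\dots,1)=1/\kappa_k$.

**Lemma A.3.** Let $z_l=\sqrt{x_l}\,e^{i\phi_l}$, with independent uniform angles $\phi_l$. Then
$$\mathbb E[F_j(z)]=\sigma_j^2x_j\big(1-\kappa\psi_j(x)\big).$$

*Proof.* The law of $z$ is invariant under a sign change of any $v_l$ and under the exchange of $u$ and $v$. Changing $v$ to $-v$ exchanges $s_+$ and $s_-$, so
$$\mathbb E\frac{u_jv_js_-}{\|u\|^2}=-\frac12\,\mathbb E\frac{u_jv_js}{\|u\|^2}=-\frac{\sigma_j}2I,\qquad I:=\mathbb E\frac{u_j^2v_j^2}{\|u\|^2}=\mathbb E\frac{u_j^2v_j^2}{\|v\|^2}.$$
In the second equality, the terms of $s$ with $l\ne j$ drop out because they are odd in $v_l$. In the same way, $\mathbb E[u_jv_js_+/\|v\|^2]=\sigma_jI/2$. Thus $\mathbb E F_j=\sigma_j^2(x_j-2\kappa I)$.

With $\xi_l=2\phi_l$, we have $u_j^2v_j^2=\frac14x_j^2\sin^2\xi_j$ and $\|v\|^2=\frac12\sum_lx_l(1-\cos\xi_l)$. Hence $2I=x_j\psi_j(x)$. ∎

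**Lemma A.4.** Assume (P$_\kappa$) and that $\sigma_1,\dots,\sigma_k$ are linearly independent over $\mathbb Q$. For every $\varepsilon>0$ there are $T\ge1$ and $h_0>0$ with the following property. For $h\le h_0$, put $N=\lceil T/h\rceil$ and $\tau=Nh^2$. Then, for all $n$ and $j$,
$$\Big|E_{n+N,j}-E_{n,j}\Big(1+\tau\sigma_j^2\big(1-\kappa\psi_j(E_{n,1},\dots,E_{n,k})\big)\Big)\Big|\le\varepsilon\tau E_n,\tag{6}$$
and
$$|E_{m,j}-E_{n,j}|=O(\tau)E_n\qquad(n\le m\le n+N).\tag{7}$$

*Proof.* Normalize $\|z_n\|=1$. For fixed $T$, we have $\tau\to0$ as $h\to0$. Since $e^{ih\Sigma}$ is unitary, (3) gives
$$z_m=e^{i(m-n)h\Sigma}z_n+O(\tau)\qquad(n\le m\le n+N).\tag{8}$$
This proves (7).

For $\delta\in(0,1)$, choose a continuous $\chi:\mathbb C^k\to[0,1]$ that is $0$ where $\min\{\|u\|,\|v\|\}\le\delta$ and $1$ where this minimum is at least $2\delta$. Then $\chi F_j$, extended by zero, is continuous.

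By (2) and (3), the quotient $\Delta_m=(E_{m+1,j}-E_{m,j})/h^2$ is bounded. By (4), it equals $F_j(z_m)+O(h/\delta)$ if $m\ge1$ and $\chi(z_m)>0$. Hence, for $m\ge1$,
$$\Delta_m=(\chi F_j)(z_m)+O\big(1-\chi(z_m)\big)+O(h/\delta),\tag{9}$$
with constants independent of $\delta$ and $T$.

Let $f$ be $\chi F_j$ or $1-\chi$. By (8) and uniform continuity,
$$\frac1N\sum_{m=n}^{n+N-1}f(z_m)-\frac1T\int_0^Tf(e^{it\Sigma}z_n)\,dt\to0\qquad(h\to0),$$
uniformly over trajectories. As $T\to\infty$, the time average converges to the average of $f$ over independent uniform phases, uniformly on the unit sphere. For monomials in $z$ and $\bar z$ this follows by direct integration and rational independence. The general case follows from the Stone–Weierstrass theorem.

Some coordinate satisfies $|z_{n,l}|^2\ge1/k$. The phase average of $1-\chi$ is therefore at most $2\,\mathbb P(|\cos\xi_1|\le2\delta\sqrt k)=O(\delta)$. Since $F_j$ is bounded on the sphere, the phase averages of $\chi F_j$ and $F_j$ also differ by $O(\delta)$.

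Now average (9) over $m$. A term with $m=0$ contributes only $O(1/N)$. Choose first $\delta$, then $T$, then $h_0$. Lemma A.3 gives (6). ∎

## Appendix B. Proofs of the Main Results

The steps of the two players have lengths $\sqrt a\|U_n\|$ and $\sqrt b\|V_n\|$. By Lemma A.1, geometric decay of $E_n$ therefore implies convergence of the iterates to an equilibrium.

### B.1 Proof of Theorem 3.1

*Outline.* By (5), a mode is damped more strongly when the other modes are smaller. The largest mode is thus damped at least as strongly as it would be if all energies were equal, which gives (i). For (ii), we reverse this comparison on a suitable group of leading modes. We also show that their energies stay comparable, so that the error in (6) remains negligible.

We use the following fact. For fixed $X$ and small $\tau$, the map
$$x\mapsto x\big(1+\tau\sigma_j^2(1-\kappa\omega x)\big)\tag{10}$$
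is increasing on $[0,X]$ for every $j$ and every $\omega\in[0,1]$. Once $T$ is fixed, we can make $\tau$ as small as needed by reducing $h_0$.

Write $M_n=\max_jE_{n,j}$, and write $\psi_j$ for $\psi_j(E_{n,1},\dots,E_{n,k})$.

(i) Put $x=E_{n,j}/M_n\le1$. Replacing every energy in the denominator of (5) by $M_n$ gives $\psi_j\ge x/\kappa_k$. By (6) and (10),
$$M_{n+N}\le\big(1-\tau\sigma_{\min}^2(\kappa/\kappa_k-1)+k\varepsilon\tau\big)M_n\le e^{-\lambda\tau}M_n,$$
provided $\varepsilon$ is small enough. For $lN\le n<(l+1)N$, estimate (7) then yields
$$E_n\le2kM_{lN}\le2ke^{-\lambda\tau l}E_0\le4ke^{-\lambda h^2n}E_0.$$

(ii) Let $\ell\le k$ be the least index with $\kappa<\kappa_\ell$. Let $B_n$ be the $\ell$-th largest mode energy at time $n$, so that $B_0>0$. Put
$$c=\tfrac14\sigma_{\min}^2(1-\kappa/\kappa_\ell).$$
If $\ell\ge2$, let $\omega_L=\psi_1(1,\dots,1,1/L,\dots,1/L)$, with $\ell-1$ entries equal to one. By monotone convergence, $\omega_L\to1/\kappa_{\ell-1}\ge1/\kappa$ as $L\to\infty$.

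Fix $L\ge\max\{2,M_0/B_0\}$. If $\ell\ge2$, take $L$ so large that also $\sigma_j^2(1-\kappa\omega_L)\le c$ for all $j$. Apply Lemma A.4 with $\varepsilon=c/(2kL)$. We claim that
$$M_n\le2LB_n\quad\Longrightarrow\quad B_{n+N}\ge(1+3c\tau)B_n\ \text{ and }\ M_{n+N}\le2LB_{n+N}.\tag{11}$$

Assume $M_n\le2LB_n$. The error in (6) is then at most $c\tau B_n$. For each of the $\ell$ largest modes, put $x=E_{n,j}/B_n\in[1,2L]$. In the denominator of (5), keep only these $\ell$ modes and replace their energies by $B_n$. This gives $\psi_j\le x/\kappa_\ell$. By (6) and (10),
$$E_{n+N,j}\ge(1+4c\tau)B_n-c\tau B_n$$
for each of these modes. This is the first conclusion of (11).

For the second conclusion there are two cases.

*Case $M_n\le LB_n$.* By (7), $M_{n+N}\le2M_n\le2LB_{n+N}$.

*Case $M_n>LB_n$.* Here $\ell\ge2$, and all but the $\ell-1$ largest energies are below $M_n/L\le M_n/2$. By (7), these smaller energies are still below $M_n$ at time $n+N$. For each of the $\ell-1$ largest modes, put $x=E_{n,j}/M_n\le1$. Then $\psi_j\ge\omega_Lx$, so (6) and (10) give $E_{n+N,j}\le(1+2c\tau)M_n$. Hence $M_{n+N}/B_{n+N}\le M_n/B_n\le2L$.

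This proves (11). By induction, $B_{lN}\ge(1+3c\tau)^lB_0$. Together with (7) and $B_0\ge E_0/(kL)$, this gives $E_n\ge(4kL)^{-1}e^{ch^2n}E_0$. ∎

### B.2 Proof of Theorem 3.2

*Outline.* We compute the change of energy over a quarter turn of $z_n\in\mathbb C$. For PRP, the terms of order $h^2$ in the single steps telescope. The next term is inversely proportional to the angle travelled since the last axis crossing, and its sum produces the logarithm. For the other five formulas, the energy grows at every step that is not close to an axis.

Absorb $\sigma$ into $h$, so that $\Sigma=1$ and $t=h$. Let $\phi_n$ be the argument of $z_n$, chosen with small increments. By (1) and Lemma A.1,
$$\phi_{n+1}-\phi_n=h\,\frac{u_nU_n+v_nV_n}{E_n}+O(h^2)\in[h/2,3h].$$
A *passage* is a maximal run of indices for which $\phi_n$ lies in one interval $[l\pi/2,(l+1)\pi/2)$. It has at most $4/h$ steps. Every passage after the first is *complete*: it begins and ends within $3h$ of the endpoints of its interval. By symmetry, we may analyze a complete passage in $[0,\pi/2)$.

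(i) By (3), $\phi_{n+1}-\phi_n=h+O(h^2)$. A complete passage therefore has $\pi/(2h)+O(1)$ steps, and its $m$-th step has angle $mh+O(h)$. Define
$$H_n=E_n+h|u_nv_n|.$$
Then $\log(H_n/E_n)=O(h)$, and (3) gives
$$\log(H_{n+1}/H_n)=O(h^2)\quad\text{for all }n.\tag{12}$$

Let $K$ be a large absolute constant. Consider a step with $\phi=\phi_n\in[Kh,\pi/2-Kh]$, normalized so that $u_n=u=\cos\phi$ and $v_n=v=\sin\phi$. The points $z_{n-1},z_n,z_{n+1}$ lie in the open first quadrant, and
$$u_n-u_{n-1}=-hv+O(h^2)<0,\qquad v_n-v_{n-1}=hu+O(h^2)>0.$$
Condition (P$_1$) applies to both players. The generator's PRP value is negative, so $p_n=0$. The discriminator's value lies in $(0,1/2)$, so
$$q_n=\frac{v_n-v_{n-1}}h\cdot\frac{v_n}{v_{n-1}}\cdot\Big(1+\frac{hq_{n-1}}{v_{n-1}}\Big).$$
By (4), $q_{n-1}=u+O(h/v)$. Each of the last two factors is therefore $1+hu/v+O(h^2/v^2)$, and
$$q_n=u+\frac{2hu^2}v+O\Big(h+\frac{h^2}{v^2}\Big).$$
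Substituting into (2) gives
$$E_{n+1}-E_n=h^2(1-2uq_n)+O(h^3)=h^2(v^2-u^2)-\frac{4h^3u^3}v+O\Big(h^3+\frac{h^4}{v^2}\Big).$$
We also have $u_{n+1}v_{n+1}-uv=h(u^2-v^2)+O(h^2)$ and $u^3/v=1/\phi+O(1)$. Hence
$$\log\frac{H_{n+1}}{H_n}=-\frac{4h^3}\phi+O\Big(h^3+\frac{h^4}{\phi^2}\Big).$$
Sum this over the passage, using (12) for the $O(1)$ excluded steps. The change of $\log H_n$ over a complete passage is
$$-4h^2\log(1/h)+O(h^2).$$
The first $n$ steps contain $\frac{2hn}\pi(1+O(h))+O(1)$ complete passages. By (12), the remaining $O(1/h)$ steps contribute $O(h)$. This proves (i).

(ii) Let $\delta=h^{2/3}$. Suppose first that $\phi_n$ is within $2\delta$ of $0$ or $\pi/2$. Lemma A.1 gives $v_nU_n-u_nV_n=O(\delta)E_n$, so (2) gives $\log(E_{n+1}/E_n)=O(h\delta)$. A passage has $O(\delta/h)$ such steps, and together they contribute $O(h^{4/3})$.

Now let $\phi_m\in[\delta,\pi/2-\delta]$. Put $X_m=U_m/u_m$ and $Y_m=V_m/v_m$. By Lemma A.1, these ratios lie in $[1/2,3]$ at times $m-1$ and $m$. It follows from (1) that $X_m,Y_m\ge1$ and
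$$\rho_m:=u_m/u_{m-1}\in(0.9,1),\qquad\rho_m':=v_m/v_{m-1}\in(1,1.1).$$
Each player has scalar data with $g_m>0>d_{m-1}$ and $y_m\neq0$. Thus
$$\beta_m^{\rm FR}>\tfrac12,\qquad\beta_m^{\rm HS}=\frac{g_m}{d_{m-1}}<0,\qquad\beta_m^{\rm HZ}=(1-\mu)\frac{g_m}{d_{m-1}}.$$
For the discriminator, $y_m>0$, so also $\beta_m^{\rm DY}<0$. Hence HS, DY and Hyb1 give $Y_m=1\le X_m$.

For FR set $\nu=\infty$, and for HZ set $\nu=\max\{\mu,1\}$. In both cases,
$$X_m=\min\Big\{\nu,1+\frac{X_{m-1}}{2\rho_m}\Big\},\qquad Y_m=\min\Big\{\nu,1+\frac{Y_{m-1}}{2\rho_m'}\Big\}.$$
Put $\nu_*=\min\{\nu,2\}$. Since $\rho_m<1<\rho_m'$,
$$(\nu_*-X_m)_+\le\tfrac12(\nu_*-X_{m-1})_+,\qquad(Y_m-\nu_*)_+\le\tfrac12(Y_{m-1}-\nu_*)_+.$$

A step with $\phi_n\in[2\delta,\pi/2-2\delta]$ is immediately preceded by at least $\delta/(3h)-1$ steps with angles in $[\delta,\pi/2-\delta]$. For all five formulas and small $h$, it therefore satisfies $X_n-Y_n\ge-h^2$ and $|Z_n|\ge|z_n|$. By (2),
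$$E_{n+1}/E_n\ge1+h^2-O(h^3)\ge1+h^2/2.$$
A complete passage contains at least $1/(3h)$ such steps. Including the steps near the axes, it raises $\log E_n$ by at least $h/8$.

The first $n$ steps contain at least $nh/4-2$ complete passages. By Lemma A.1, the remaining steps change $\log E_n$ by $O(1)$. This proves (ii). ∎

### B.3 Proof of Proposition 3.1

We have
$$\frac1{\kappa_k}=\mathbb E\left[\frac{\sin^2\xi_1}{\sum_{l\le k}(1-\cos\xi_l)}\right].$$
This is strictly decreasing in $k$ and equals $1$ for $k=1$. For $k=2$, use $\mathbb E[(s-\cos\xi_2)^{-1}]=(s^2-1)^{-1/2}$ with $s=2-\cos\xi_1$, and substitute $x=\cos\xi_1$:
$$\frac1{\kappa_2}=\frac1\pi\int_{-1}^1\sqrt{\frac{1+x}{3-x}}\,dx=1-\frac2\pi.$$

For $k\ge2$, let $S=k^{-1}\sum_{l\le k}\cos\xi_l$. Integrate by parts in $\xi_1$, then use exchangeability and the symmetry of $S$ about zero:
$$\frac1{\kappa_k}=\mathbb E\big[\sin\xi_1\,\partial_{\xi_1}\log(1-S)\big]=-\mathbb E[S\log(1-S)]=\mathbb E[S\operatorname{artanh}S].$$
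This exceeds $\mathbb ES^2=1/(2k)$, so $\kappa_k<2k$.

Comparing power series gives
$$0\le S\operatorname{artanh}S-S^2-S^4/3\le S^5\operatorname{artanh}S.$$
We have $\mathbb ES^4=3/(4k^2)+O(k^{-3})$ and $\mathbb ES^{10}=O(k^{-5})$. Jensen's inequality gives $\mathbb E\operatorname{artanh}^2S\le\mathbb E\operatorname{artanh}^2(\cos\xi_1)<\infty$. By the Cauchy–Schwarz inequality,
$$\frac1{\kappa_k}=\frac1{2k}+\frac1{4k^2}+O(k^{-5/2}),$$
with an absolute implied constant. Hence $\kappa_k=2k-1+o(1)$. ∎

### B.4 Proof of Corollary 3.2

Define $z_n$ and $Z_n$ from the nonlinear gradients as before, keeping all $r$ modes. Fix $a,b$ with $h$ small. The Hessian is continuous and is invertible at the stationary point. There is therefore a ball around that point with two properties:

- On the ball, $\|z\|$ is comparable to the distance from the stationary point.
- Every step with both endpoints in the ball satisfies (1) with $\|e_n\|\le\min\{1,\sigma_{\min}^4\}h^4\|Z_n\|$.

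The proofs of Theorems 3.1(i) and 3.2(i) allow such errors and do not require every mode energy to be positive. Their bounds on $E_n$ use only the first $n$ steps.

As long as the iterates remain in the ball, we thus have $E_n\le4r\gamma^nE_0$ for some $\gamma\in(0,1)$. By Lemma A.1, the next iterate then lies within a constant multiple of $\sqrt{E_0}$ of the stationary point. If the initial point is close enough, induction shows that the iterates never leave the ball. The bound then holds for all $n$, which is linear convergence. ∎
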